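# How Often Can the Adaptive Pseudo-Marginal Algorithm Adapt? A Sharp Threshold for Bounded, Parameter-Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Pseudo-Marginal algorithm of Abaoubida, Bédard and Maire updates its number of particles after epoch $j$ with probability $p_j$. Their convergence theorem allows any $p_j\to0$, but requires a posterior with super-exponential tails. We determine how often the algorithm may adapt without this condition. We consider Gaussian random-walk proposals and importance sampling noise that is bounded away from zero and infinity, does not depend on the parameter, and is large enough to trigger adaptation. If $p_j=o(j^{-1/2})$, the algorithm converges for every posterior with Lipschitz log-density. No positive multiple of $j^{-1/2}$, the recommended default, has this property. For every such noise, we construct a posterior on $\mathbb R^3$ with smooth Lipschitz log-density on which the algorithm escapes to infinity with positive probability, although it converges for each fixed number of particles.

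*Keywords:* Adaptive MCMC, Ergodicity, Homogenization, Ratchet, Transience.

## 1 Introduction

Let $\pi$ be the posterior density of a parameter $\theta\in\mathbb R^d$, and suppose that the likelihood can only be estimated, without bias, from $N$ particles. The Pseudo-Marginal (PM) algorithm (Beaumont, 2003; Andrieu and Roberts, 2009) stores the current estimate and uses it in the Metropolis–Hastings ratio. For each fixed $N$, the resulting chain has $\pi$ as its stationary marginal.

The Adaptive Pseudo-Marginal (APM) algorithm of Abaoubida, Bédard and Maire (2025), henceforth ABM, tunes $N$ during the run. After the $j$-th epoch it may change $N$ with probability $p_j$, and it keeps the stored estimate. Theorem 1 of ABM gives convergence to $\pi$ whenever $p_j\to0$, and their default is $p_j=j^{-1/2}$. Besides conditions on the proposal and the noise, the theorem needs a *tail condition*: $\pi$ must have super-exponential tails and regular contours. A PM chain with fixed $N$ converges without it. We ask how far it can be removed for the APM.

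Section 2 describes our setting. Proposals are Gaussian random walks. The noise is bounded above and below, does not depend on $\theta$, and can trigger an increase of $N$.

In Section 3, we prove that the APM converges for every posterior with Lipschitz log-density if $p_j=o(j^{-1/2})$ (Theorem 1). In Section 4, we show that this order is sharp. For every noise in our setting and every schedule $p_j=1\wedge\kappa j^{-1/2}$ with $\kappa>0$, there is such a posterior on $\mathbb R^3$ for which the APM tends to infinity with positive probability (Theorem 2). The tail condition therefore cannot be deleted from the theorem of ABM, even for their default schedule.

The reason is that each change of $N$ leaves the stored estimate out of equilibrium. On an asymmetric periodic landscape, its relaxation displaces $\theta$, and increases and decreases of $N$ do not cancel. After $n$ epochs the accumulated displacement has order $\sum_{j\le n}p_j$, against $\sqrt n$ for diffusion.

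The standard ergodicity theorems for adaptive MCMC use containment or drift conditions (Roberts and Rosenthal, 2007; Atchadé and Fort, 2010; Fort et al., 2011). Theorem 1 assumes no drift condition or convergence rate. The exponent $1/2$ is familiar from sufficient conditions for central limit theorems (Chimisov et al., 2018; Laitinen and Vihola, 2024), whereas here it governs convergence itself.

The closest counterexamples we know are the following. Łatuszyński et al. (2013) made an adaptive Gibbs sampler transient with a purpose-built, state-dependent rule. Amir et al. (2015) and Huang and Kumagai (2016) made random walks transient by changing the conductances at a non-vanishing frequency. Our example uses a published rule, its adaptation diminishes, and $N$ evolves without reference to $\theta$.

The idea of a fixed displacement per slow cycle comes from reversible ratchets (Parrondo, 1998; Sinitsyn and Nemenman, 2007). We also use correctors from periodic homogenization (Bensoussan et al., 1978) and a version of the hole-filling argument of Widman (1971).

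## 2 The Adaptive Pseudo-Marginal Algorithm

Throughout, $\pi$ is continuous and positive. After a linear change of parameter, the proposal increments have the standard normal density $q$. Let $W_N$ be the ratio of the likelihood estimate to the likelihood, and let $Q_N$ be its law. From $(\theta,w)$, the PM kernel $P_N$ proposes $\vartheta\sim q(\cdot-\theta)$ and $z\sim Q_N$, and accepts with probability
$$1\wedge\frac{\pi(\vartheta)z}{\pi(\theta)w}.$$
It is reversible with respect to $\pi_N(d\theta,dw)=\pi(\theta)\,d\theta\,w\,Q_N(dw)$.

**Assumption 1 (Bounded, Parameter-Independent Noise).** We have
$$W_N=\xi\prod_{t=1}^T\frac1N\sum_{n=1}^N\varpi_{t,n},$$
where the auxiliary variables $\xi$ and $\varpi_{t,n}$ are independent and their laws do not depend on $\theta$. The law of $\varpi_{t,n}$ depends only on $t$, has mean one, and has compact support in $(0,\infty)$. The variable $\xi$ is uniform on $[1-\delta,1+\delta]$, with $0\le\delta<1$.

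ABM take $\delta>0$ in their theory and $\delta=0$ in their experiments. Independence from $\theta$ also holds for the limiting kernel on which their tuning rule is based (Schmon et al., 2021). Any posterior can be combined with any such noise, by including in the likelihood a latent-variable factor that does not involve $\theta$.

The smallest interval $\mathcal W=[w_-,w_+]$ carrying $Q_N$ is the same for all $N$. We write $R=w_+/w_-$.

Fix an epoch size $K\ge2$, a step size $a\in\mathbb N^*$ and thresholds $\sigma_\pm=\sigma_{\rm opt}\pm\sigma_{\rm e}$. ABM estimate the noise level after transporting the proposed auxiliary variables to the running mean of $\theta$. Under Assumption 1 we take this transformation to be the identity. Thus $\hat\sigma_j$ is the sample standard deviation of the $K$ log-weights proposed in epoch $j$. Omitting $\xi$ from $\hat\sigma_j$ would change nothing below.

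Epoch $j$ consists of $K$ steps of $P_{N_{j-1}}$ and ends in the state $X_j=(\theta_{Kj},w_{Kj})$. The candidate number of particles is
$$N_j'=N_{j-1}+a\,\mathbf 1\{\hat\sigma_j>\sigma_+\}-a\,\mathbf 1\{\hat\sigma_j<\sigma_-,\ N_{j-1}>a\}.$$
An independent variable $B_j\sim{\rm Bernoulli}(p_j)$ is drawn. We set $N_j=N_j'$ if $B_j=1$, and $N_j=N_{j-1}$ otherwise. As in the kernel analysed by ABM, the stored weight is left unchanged.

We call the APM *ergodic* if $\|\mathcal L(\theta_\ell)-\pi\|_{\rm TV}\to0$ from every initial state in $\mathbb R^d\times\mathcal W\times\mathbb N^*$.

**Assumption 2 (Active Adaptation).** We have $\log\frac{1+\delta}{1-\delta}<\sigma_-\le\sigma_+$, and $\mathbb P(\hat\sigma_j>\sigma_+\mid N_{j-1}=N)>0$ for every $N$.

For $\delta=0$ and even $K$, the second requirement holds as soon as $\log R\ge2\sigma_+$.

Let $\Gamma(N,\cdot)$ be the law of $N_j'$ given $N_{j-1}=N$. It is a Markov kernel on the positive integers congruent to $N_0$ modulo $a$.

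**Lemma 1.** Under Assumptions 1 and 2, $\Gamma$ is irreducible and has an invariant probability $\nu$. With $V(N)=2^{N/a}$, there are $C<\infty$ and $\varrho<1$ such that
$$\Gamma V\le\tfrac34V+C,\qquad\|\Gamma^k(N,\cdot)-\nu\|_{\rm TV}\le CV(N)\varrho^k .$$
Moreover, $\omega_N=\mathbb E[W_N/(1+W_N)]$ is not constant on the state space of $\Gamma$.

The longer proofs are collected in Appendices B and C.

## 3 Ergodicity Without Tail Conditions

We replace the tail condition by the following one.

**Assumption 3 (Acceptance Bounded Below).**
$$a_0=\inf_\theta\int q(\vartheta-\theta)\Big\{1\wedge\frac{\pi(\vartheta)}{\pi(\theta)}\Big\}d\vartheta>0 .$$

If $\log\pi$ is $L$-Lipschitz, then $a_0\ge\int q(x)e^{-L|x|}dx>0$. The assumption thus allows polynomial tails and infinitely many modes. On the schedule we impose
$$\sum_{n<j\le2n}p_j^2\longrightarrow0, \tag{1}$$
which holds if $p_j=o(j^{-1/2})$ or if $\sum_jp_j^2<\infty$.

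The main step is a bound on the $L^2(\pi)$ norm of the density of $\theta_{Kn}$ with respect to $\pi$.

**Proposition 1 (Stability).** Under Assumptions 1–3 and (1), there is $C<\infty$ such that the following holds for all large $j_0$. If $N_{j_0}\sim\nu$ and $X_{j_0}\mid N_{j_0}\sim\pi_{N_{j_0}}$, then
$$|\mathbb E f(\theta_{Kn})|\le C\,\pi(f^2)^{1/2}$$
for all $n\ge j_0$ and all bounded measurable $f$.

This yields tightness, which together with $p_j\to0$ gives convergence.

**Theorem 1.** Under Assumptions 1–3 and (1), the APM is ergodic.

## 4 Transience at the Default Schedule

We consider posteriors of the form
$$\pi(\theta)\propto\rho(\theta\cdot e_1)\,e^{-U(\theta)}, \tag{2}$$
where $\rho$ is smooth, positive and periodic, and $U$ varies slowly. We first choose $\rho$ so that adaptation creates a drift. We then reduce transience to a differential inequality, and finally choose $U$.

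Run the PM algorithm with fixed $N$ on the improper density $\rho(\theta\cdot e_1)$. The *reduced state* consists of $w$ and of $\theta\cdot e_1$ modulo the period. It is a Markov chain with invariant law $m_N\propto\rho(s)\,ds\,w\,Q_N(dw)$, and it satisfies Doeblin's condition with a constant independent of $N$. By detailed balance, the mean displacement under $m_N$ is zero. Hence
$$\chi_N(x)=\lim_{\ell\to\infty}\mathbb E_{x,N}[\theta_\ell-\theta_0]$$
exists, depends only on the reduced state, and is bounded uniformly in $(x,N)$. The process $\theta_\ell+\chi_N(\theta_\ell,w_\ell)$ is a martingale.

Now draw $N\sim\nu$, start the reduced state from $m_N$, and run one epoch, producing a candidate $N'$. Define
$$\Delta=\theta_K-\theta_0+\chi_N(X_1)-\chi_N(X_0),\qquad A=\tfrac12\mathbb E[\Delta\Delta^\top],\qquad v=\mathbb E[\chi_{N'}(X_1)-\chi_N(X_1)].$$
The matrix $A$ is the diffusivity per epoch. It is positive definite, because $\chi_N$ is bounded and $\theta_K-\theta_0$ is unbounded in every direction. The vector $v$ is the mean displacement caused by one adaptation.

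**Lemma 2 (Adaptation Creates a Drift).** Under Assumptions 1 and 2, $\rho$ can be chosen so that $|A^{-1/2}v|$ is arbitrarily large.

On large scales, the APM behaves like a diffusion with additional drift $p_jv$. The next result gives the form of this statement that we need.

**Proposition 2 (Criterion for Transience).** Suppose that Assumptions 1 and 2 hold, and that $p_j=1\wedge\kappa j^{-\gamma}$ with $\kappa>0$ and $0<\gamma\le1/2$. Put $\alpha=1-\gamma$ and $\epsilon_0=\gamma/100$. Let $\pi$ be given by (2), with $U$ smooth and
$$|\nabla^kU(\theta)|\le C(1+|\theta|)^{-k+\epsilon_0},\qquad k=1,2. \tag{3}$$
Define
$$\mathcal AF=\partial_tF+{\rm tr}(A\nabla^2F)+(\kappa t^{-\gamma}v-A\nabla U)\cdot\nabla F .$$
Suppose that a smooth function $F:[t_0,\infty)\times\mathbb R^d\to[0,1]$ satisfies:

1. $F(t,\theta)=1$ for $|\theta|\le t^{\alpha-\epsilon_0}$, and $\inf_\theta F(t,\theta)\to0$ as $t\to\infty$;
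2. $|\partial_t^i\nabla^kF|\le Ct^{-i-k\alpha+\epsilon_0}$ for $1\le i+k\le3$;
3. $\mathcal AF\le Ct^{-1-c}$ for some $c>0$.

Then $\mathbb P(|\theta_\ell|\to\infty)>0$ from every initial state.

For $\gamma<1/2$ the drift dominates diffusion, and $F$ is easy to find. For $\gamma=1/2$ the two have the same order, so the process will repeatedly fall behind the trajectory of the drift. The posterior must then send it outward again, while remaining integrable.

We achieve this with a spiral ramp. On the universal cover of $\mathbb R^2\setminus\{0\}$, use polar coordinates $r>0$, $\varphi\in\mathbb R$, and put $u=\log r$ and $\psi=u-\varphi$. For $m\ge2$, let
$$U_0=(2m-1)u-(8m+1)\varphi+4m\sin\psi-\log(5+4\cos\psi),$$
$$\mathcal A_0=\partial_t+\nabla\!\cdot\!\nabla-\nabla U_0\cdot\nabla+\beta t^{-1/2}\partial_1 .$$
Along each ray, $e^{-U_0}$ decays like $r^{1-2m}$. Along the spirals $\psi={\rm const}$, it increases outward. A process that falls behind can therefore catch up by winding around the origin. For large $\beta$, little winding is needed.

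**Lemma 3 (Spiral Ramp).** Let $m\ge2$ and $\varepsilon\in(0,1)$. For all large $\beta$, there is a smooth function $F_0>0$ of $(t,r,\varphi)$, $t\ge1$, such that $\mathcal A_0F_0\le0$ and $\inf F_0(t,\cdot)\to0$. On $\{F_0\le3\}$, it satisfies
$$|\varphi|+|\log(r/\sqrt t)|\le\varepsilon\log t+C,\qquad|\partial_t^i\nabla^kF_0|\le C_{i,k}\,t^{-i-k/2+(i+k)\varepsilon}.$$

The part of the cover that is needed has finite mass. Its sheets can be stacked in a third dimension.

**Lemma 4 (Embedding).** Let $m>2$, $d=3$ and $\gamma=1/2$. If $\kappa|A^{-1/2}v|$ exceeds a constant depending only on $m$, there are $U$ and $F$ satisfying the conditions of Proposition 2. Every derivative of $U$ of positive order is bounded, and $\int|\theta|^ke^{-U}d\theta<\infty$ for $0\le k<m-2$.

We can now state the main result.

**Theorem 2.** Fix any noise and tuning parameters satisfying Assumptions 1 and 2, and any $N_0$. Let $p_j=1\wedge\kappa j^{-\gamma}$ with $\kappa>0$ and $0<\gamma\le1/2$. Set $d=3$ if $\gamma=1/2$, and $d=1$ otherwise. There is a positive density $\pi$ on $\mathbb R^d$ such that:

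1. $\log\pi$ is smooth, and each of its derivatives of positive order is bounded;
2. $\pi$ has finite moments up to any prescribed order;
3. from every $(\theta_0,w_0)$, the APM satisfies $\mathbb P(|\theta_\ell|\to\infty)>0$.

In particular, the APM is not ergodic, and the law of large numbers fails for indicators of large balls.

*Proof.* Take $m$ large. For $\gamma=1/2$, combine Lemma 2, Lemma 4 and Proposition 2.

For $\gamma<1/2$, choose $\rho$ with $v\ne0$ and let $U=\frac{m+1}2\log(1+\theta^2)$. Let $\Psi$ be smooth and non-increasing, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put $F=\Psi(s)$ with $s=\theta/(\kappa vt^\alpha)$. Then
$$\mathcal AF=t^{-1}\Psi'(s)(1-\alpha s)+O(t^{-2\alpha})\le Ct^{-2\alpha}.$$
Since $2\alpha>1$, Proposition 2 applies. ∎

**Remark 1.** These examples satisfy every hypothesis of Theorem 1 of ABM except the tail condition. The proposal is Gaussian. Before multiplication by $\xi$, the weights are bounded above and below, do not depend on $\theta$, and tend to one in probability. They are dominated in convex order by the one-particle weight, by conditional Jensen. The rejection probability is positive because $\{\vartheta:\pi(\vartheta)<\pi(\theta)/R\}$ has positive Lebesgue measure. Finally, every fixed-$N$ chain converges, by our Theorem 1 with $p_j=0$.

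**Corollary 1.** Under Assumptions 1 and 2, the APM with $p_j=1\wedge\kappa j^{-\gamma}$, where $\kappa,\gamma>0$, is ergodic for all posteriors with Lipschitz log-density in all dimensions if and only if $\gamma>1/2$.

## 5 Conclusion

Under Assumptions 1 and 2, the default schedule lies exactly at the boundary of validity for posteriors with Lipschitz log-density. Every schedule of smaller order is valid, and no positive multiple of the default is. In this setting, any exponent above $1/2$ restores convergence.

The counterexample is designed for the purpose, and we give no useful lower bound on its escape probability. It does not call the numerical results of ABM into question. We have not settled the case $\gamma=1/2$ in dimensions one and two. Nor does Theorem 1 cover unbounded noise, or parameter-dependent noise, for which the running mean feeds back into $N$.

## Appendix A: Theoretical Background

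We use three standard facts.

**Theorem S.1 (Doeblin).** If $P(x,\cdot)\ge c\,\mu$ for all $x$ and some probability $\mu$, then ${\rm osc}(Pg)\le(1-c)\,{\rm osc}(g)$ for bounded $g$. In particular, ${\rm osc}(g)\le c^{-1}{\rm osc}(g-Pg)$.

**Theorem S.2 (Meyn and Tweedie, 2009, Theorem 15.0.1).** Let $P$ be irreducible and aperiodic on a countable set. Suppose that $PV\le\lambda V+C$, where $\lambda<1$ and $V\ge1$ has finite sublevel sets. Then $P$ has an invariant probability $\mu$, and $\|P^k(x,\cdot)-\mu\|_{\rm TV}\le C'V(x)\varrho^k$ for some $C'<\infty$ and $\varrho<1$.

**Theorem S.3 (Tierney, 1994, Theorem 1).** If $P$ has invariant probability $\mu$ and is $\mu$-irreducible and aperiodic, then $\|P^k(x,\cdot)-\mu\|_{\rm TV}\to0$ for $\mu$-almost every $x$.

Below, $C$ and $c$ denote positive constants that may change from line to line. Symbols introduced in a proof are local to it.

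## Appendix B: Proofs of the Ergodicity Results

### B.1 Proof of Lemma 1

With positive probability, all $K$ weights are close to one point of the support, so that $\hat\sigma_j<\sigma_-$. Together with Assumption 2, this makes $\Gamma$ irreducible, with a loop at its smallest state.

As $N\to\infty$, $W_N/\xi\to1$ in probability. The first part of Assumption 2 then gives $\Gamma(N,N-a)\to1$, so $\Gamma V/V\to1/2$. This proves the drift inequality, and Theorem S.2 applies.

By Assumption 2, $W_N/\xi$ is not constant. Strict Jensen gives $\omega_N<\mathbb E[\xi/(1+\xi)]$, and the right side equals $\lim_N\omega_N$. ∎

### B.2 Proof of Proposition 1

Let $M(\theta,d\vartheta)=q(\vartheta-\theta)\{1\wedge\pi(\vartheta)/\pi(\theta)\}d\vartheta$. This kernel is $\pi$-reversible and has mass in $[a_0,1]$. The PM acceptance probability is within a factor $R$ of the exact one. All constants in this proof depend only on $a_0$, $R$ and $K$.

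**Step 1: Norms.** Let $g(\theta,w)$ be bounded, measurable, and continuous in $w\in\mathcal W$. Write $\|g\|_N$ for its $L^2(\pi_N)$ norm, let $\mathcal E_N(g)=\langle g,(I-P_N)g\rangle_N$, and set
$$\|g\|_*=\big\|\sup_w|g|\big\|_{L^2(\pi)},\qquad S(g)=\|{\rm osc}_w\,g\|_{L^2(\pi)},$$
$$D(g)^2=\iint\pi(d\theta)M(\theta,d\vartheta)\sup_{w,z}|g(\vartheta,z)-g(\theta,w)|^2 .$$
Uniformly in $N$,
$$D(g)\asymp S(g)+\mathcal E_N(g)^{1/2},\qquad D(g)\le2\|g\|_*,\qquad\|g\|_N\le\|g\|_*\le\|g\|_N+S(g). \tag{B.1}$$
For the first relation, note that $\mathcal E_N(g)$ is comparable to the integral defining $D(g)^2$ with the supremum replaced by a $Q_N\otimes Q_N$ average. This replacement changes $D(g)$ by at most $2S(g)$. Also, ${\rm osc}_w\,g(\theta,\cdot)\le2\sup_{w,z}|g(\vartheta,z)-g(\theta,w)|$ for every $\vartheta$, whence $a_0S(g)^2\le4D(g)^2$. The other relations are immediate.

Let $T_z$ be one step with the proposed weight fixed at $z$. By Cauchy–Schwarz, $\|T_zg-g\|_*\le RD(g)$, and hence $D(T_zg)\le CD(g)$. If $T$ is any mixture of products of $K$ such kernels, it follows that
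$$\|Tg-g\|_*\le CD(g). \tag{B.2}$$

**Step 2: Dissipation for fixed $N$.** The operator $P_N$ is positive semidefinite, as in Andrieu and Vihola (2015). Indeed, the rejection part is non-negative. Accepted moves contribute
$$\int_0^\infty\!\!\iint q(\vartheta-\theta)g_t(\theta)g_t(\vartheta)\,d\theta\,d\vartheta\,dt\ge0$$
to $\langle g,P_Ng\rangle_N$, where $g_t(\theta)=\int\mathbf 1\{\pi(\theta)w>t\}g(\theta,w)Q_N(dw)$. Therefore
$$\|P_N^Kg\|_N^2\le\|g\|_N^2-\mathcal E_N(g),\qquad\mathcal E_N(P_N^ig)\le\mathcal E_N(g).$$

Let $\bar g(\theta)=\int g(\theta,w)Q_N(dw)$. The function $P_Ng-\bar g$ is a sum of two terms. The first is $g-\bar g$ times the rejection probability, which is at most $1-a_0/R$. The second comes from accepted moves and has $\|\cdot\|_*$ norm at most $C\mathcal E_N(g)^{1/2}$. For each $\theta$, the range of $g-\bar g$ is an interval containing zero. Thus
$$S(P_Ng)\le(1-a_0/R)S(g)+C\mathcal E_N(g)^{1/2}.$$
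Iterating and squaring gives $S(P_N^Kg)^2\le(1-a_0/R)S(g)^2+C\mathcal E_N(g)$.

For a small fixed $\eta>0$, put $\Phi_N(g)=\|g\|_N^2+\eta S(g)^2$. Then $\Phi_N^{1/2}$ is a seminorm equivalent to $\|\cdot\|_*$, and
$$\Phi_N(P_N^Kg)\le\Phi_N(g)-cD(g)^2 . \tag{B.3}$$

**Step 3: An energy inequality.** Condition on the whole sequence $(B_j,N_j)$. The blocks of proposed weights in different epochs remain independent, so $(X_j)$ is a Markov chain. Its kernel $T_j$ in epoch $j$ satisfies (B.2), and equals $P_{N_j}^K$ if $B_j=0$. Put $f_j=T_{j+1}\cdots T_nf$.

Since $\nu\Gamma=\nu$, the variable $N_j$ has law $\nu$ given either value of $B_j$. Hence $B_j$ is independent of
$$\mathcal H_j=\sigma\big(N_j,(B_i,N_i)_{i>j}\big),$$
and $f_j$ is $\mathcal H_j$-measurable.

Fix $s\le n$ and a bounded, $\mathcal H_s$-measurable function $\phi$ of $\theta$ alone. For $j\le s$ let $g_j=f_j-\phi$ and $\Phi_j=\Phi_{N_j}(g_j)$.

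If $B_j=0$ and $N_j=N$, then $g_{j-1}=P_N^Kg_j+(P_N^K-I)\phi$. Telescoping $P_N^K-I$ and applying Cauchy–Schwarz to $\mathcal E_N$ gives
$$|\langle P_N^Kg_j,(P_N^K-I)\phi\rangle_N|\le K\mathcal E_N(g_j)^{1/2}\mathcal E_N(\phi)^{1/2}.$$
By (B.1)–(B.3) and Young's inequality,
$$\Phi_{j-1}\le\Phi_j-cD(g_j)^2+CD(\phi)^2 .$$

If $B_j=1$, then $\|g_{j-1}-g_j\|_*\le C\{D(g_j)+D(\phi)\}$ by (B.2). By (B.1), changing $N$ alters $\Phi_N(g_j)^{1/2}$ by at most $S(g_j)$. Since $D(g_j)\le C\Phi_j^{1/2}$, we get
$$\Phi_{j-1}\le\Phi_j+C\Phi_j^{1/2}\{D(g_j)+D(\phi)\}+CD(\phi)^2 .$$

Take $j_0$ so large that $p_j\le1/2$ for $j>j_0$. Averaging over $B_j$ and using Young's inequality again,
$$\mathbb E\Phi_{j-1}\le(1+Cp_j^2)\,\mathbb E\Phi_j-c\,\mathbb ED(g_j)^2+C\,\mathbb ED(\phi)^2 .$$
If $j_0\le i<s$ and $\sum_{i<j\le s}p_j^2\le1$, Gronwall's lemma yields
$$\sum_{i<j\le s}\mathbb ED(g_j)^2\le C\,\mathbb E\|g_s\|_*^2+Cs\,\mathbb ED(\phi)^2 . \tag{B.4}$$

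Write $e_j=\mathbb ED(f_j)^2$. The choice $\phi=f_s(\cdot,1)$ has $D(\phi)\le D(f_s)$ and $\|g_s\|_*\le S(f_s)$. Under the same condition on $i$ and $s$, it gives
$$\sum_{i<j\le s}e_j\le C_0\,s\,e_s . \tag{B.5}$$

**Step 4: Hole-filling.** Choose $L$ with $\log(L/2)\ge4C_0$. Let
$$I_k=\{j>j_0:\ nL^{-k-1}<j\le nL^{-k}\},\qquad J_k=\sum_{j\in I_k}e_j .$$
By (1), for large $j_0$ we have $\sum_{j\in I_k\cup I_{k+1}}p_j^2\le1$ for all $n$ and $k$. Inequality (B.4) with $s=n$ and $\phi=0$ gives $J_0\le C\pi(f^2)$.

If $I_{k+1}\ne\emptyset$, then $\sum_{s\in I_k}s^{-1}\ge\log(L/2)$. So some $s\in I_k$ has $se_s\le J_k/(4C_0)$, and (B.5) gives $J_{k+1}\le J_k/4$.

Finally, invariance of $\pi_N$, (B.1) and (B.2) give $|\pi_{N_{j-1}}(f_{j-1})-\pi_{N_j}(f_j)|\le CB_jD(f_j)$. Summing over $j$, and applying Cauchy–Schwarz on each $I_k$,
$$|\mathbb Ef(\theta_{Kn})-\pi(f)|\le C\sum_{j_0<j\le n}p_je_j^{1/2}\le C\sum_kJ_k^{1/2}\le C\pi(f^2)^{1/2}.\qquad∎$$

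### B.3 Proof of Theorem 1

**Tightness.** Fix $\varepsilon>0$. Consider the event that the last $k$ epochs up to $j_0$ contain an acceptance and all have $B_j=0$. Its probability is at least $1-\varepsilon$ if $k$, and then $j_0$, are large. Restricted to this event, the law of $(X_{j_0},N_{j_0})$ is absolutely continuous with respect to $\nu(N)\pi_N(dx)$. Truncating its density and applying Proposition 1 gives
$$\mathbb P(\theta_{Kn}\in E)\le2\varepsilon+C_\varepsilon\,\pi(E)^{1/2},\qquad n\ge j_0 .$$
So $(\theta_{Kn})$ is tight. The drift inequality of Lemma 1 gives
$$\mathbb EV(N_j)\le(1-p_j/4)\,\mathbb EV(N_{j-1})+Cp_j. \tag{B.6}$$
Hence $\sup_j\mathbb EV(N_j)<\infty$, and $(N_j)$ is tight.

**Fixed $N$.** From any state, $P_N$ charges every set of positive $\pi_N$-measure. By Theorem S.3,
$$\int\mu(dx)\|P_N^k(x,\cdot)-\pi_N\|_{\rm TV}\to0$$
for every finite $\mu\ll\pi_N$. From $(\theta,w)$, the first acceptance occurs at a geometric time with parameter at least $a_0/R$. Independently of that time, the new state has a law bounded by $(R/a_0)q(\vartheta-\theta)\,d\vartheta\,Q_N(dz)$. For $\theta$ in a compact set, one finite $\mu\ll\pi_N$ dominates all these laws. Thus $P_N^k(x,\cdot)\to\pi_N$ uniformly on compact sets.

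**Conclusion.** By tightness, we may choose $k$ such that $\mathbb E\|P_{N_j}^k(X_j,\cdot)-\pi_{N_j}\|_{\rm TV}\le\varepsilon$ for all $j$. Given $\ell$, let $j=\lfloor(\ell-k)/K\rfloor$. The probability of an adaptation after epoch $j$ and before iteration $\ell$ tends to zero. Every $\pi_N$ has marginal $\pi$, so $\limsup_\ell\|\mathcal L(\theta_\ell)-\pi\|_{\rm TV}\le\varepsilon$. ∎

## Appendix C: Proofs for the Counterexample

### C.1 Proof of Lemma 2

In the stationary epoch defining $A$, we have $\mathbb E[\Delta\,\chi_N(X_0)^\top]=0$ by the martingale property. Time reversal then gives $\mathbb E[\Delta\,\chi_N(X_1)^\top]=0$. Consequently
$$2A=\mathbb E[\Delta(\theta_K-\theta_0)^\top],\qquad2\,{\rm tr}A\le\mathbb E|\theta_K-\theta_0|^2 . \tag{C.1}$$
We will make ${\rm tr}A$ small while keeping $v$ away from zero. Both $\chi_N$ and $v$ are parallel to $e_1$, and we treat them as scalars.

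**Step 1: A jump process.** Let $q_1$ be the standard normal density on $\mathbb R$. For large $D$ put
$$s=\sum_{k\in\mathbb Z}q_1(D+4Dk),\qquad s'=\sum_{k\in\mathbb Z}q_1(2D+4Dk),\qquad\mu=\frac1s\sum_{k\in\mathbb Z}(D+4Dk)\,q_1(D+4Dk)>0.$$
Place sites of types $0,1,2$ at $-D,0,D$ modulo $4D$. Give them heights $1,R,R^2$ and widths $l_0=R$, $l_1=s'/s$, $l_2=1$.

From a site $x$ of type $i$ with weight $w$, the process jumps to a site $x'$ of type $k$, possibly $x$ itself, with weight in $dz$, at rate
$$l_k\,q_1(x'-x)\{1\wedge R^{k-i}z/w\}\,Q_N(dz).$$
Jumps within a type have mean displacement zero. Since $R^{-1}\le z/w\le R$, the other jumps are as follows.

| Jump | Rate | Law of new weight | Mean displacement |
|---|---|---|---|
| $0\to1$ | $s'$ | $Q_N(dz)$ | $\mu$ |
| $0\to2$ | $s'$ | $Q_N(dz)$ | $0$ |
| $1\to2$ | $s$ | $Q_N(dz)$ | $\mu$ |
| $1\to0$ | $s/w$ | $zQ_N(dz)$ | $-\mu$ |
| $2\to1$ | $s'/(Rw)$ | $zQ_N(dz)$ | $-\mu$ |
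| $2\to0$ | $s'/(Rw)$ | $zQ_N(dz)$ | $0$ |

Let $g_N(w)$ be the probability that the process, started at type 1 with weight $w$, leaves this type for type 2. Then
$$1-g_N(w)-\frac{g_N(w)}w+\epsilon_D\int\Big(1\wedge\frac zw\Big)\{g_N(z)-g_N(w)\}Q_N(dz)=0, \tag{C.2}$$
where $\epsilon_D=s's^{-2}\sum_kq_1(4Dk)\sim2e^{-D^2}$. Thus $g_N(w)\to w/(1+w)$ as $D\to\infty$, uniformly in $(N,w)$. Integrating (C.2) against $wQ_N(dw)$ gives
$$\int w\,g_N(w)\,Q_N(dw)=1-Q_N(g_N).$$

Let $h_N=2\mu/\{1+Q_N(g_N)\}$. Define $\chi_N^*$ to be $0$ on type 0, $h_Ng_N(w)-\mu$ on type 1, and $h_N-2\mu$ on type 2. The position plus $\chi_N^*$ has zero drift. At type 1 this is (C.2). At types 0 and 2, the table shows that the drift is a multiple of $h_N\{1+Q_N(g_N)\}-2\mu=0$.

Draw $N\sim\nu$ and $N'\sim\Gamma(N,\cdot)$. Given these, let $X$ have type $i$ with probability $\mathsf m_i\propto R^il_i$, and an independent weight of law $wQ_N(dw)$. Put
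$$v^*=\mathbb E[\chi^*_{N'}(X)-\chi^*_N(X)].$$
Since $N$ and $N'$ have the same law, only type 1 contributes. For the same reason,
$$\lim_{D\to\infty}\frac{v^*}{2\mu\mathsf m_1}=\mathbb E\Big[(1-\omega_N)\Big(\frac1{1+\omega_{N'}}-\frac1{1+\omega_N}\Big)\Big]=1-\mathbb E\Big[\frac{1+\omega_N}{1+\omega_{N'}}\Big].$$
The logarithm of the last ratio has mean zero. By Lemma 1 it is not almost surely zero. Jensen's inequality shows that the limit is strictly negative. Fix $D$ such that $v^*\ne0$.

**Step 2: A step function.** Let $\rho_\varepsilon$ equal $R^i$ on an interval of length $\varepsilon l_i$ centred at each site of type $i$, and zero elsewhere. The definitions of $\chi_N$ and $v$ apply on $\{\rho_\varepsilon>0\}$. There Doeblin's condition holds with constant $c\varepsilon$, through moves to type 2.

The one-step transition probabilities and mean displacements equal $\varepsilon$ times those of the jump process, up to $O(\varepsilon^2)$, uniformly in $N$. Hence $(I-P_N)(\chi_N-\chi_N^*)=O(\varepsilon^2)$. By Theorem S.1,
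$$\chi_N=\chi_N^*+c_N+O(\varepsilon),$$
with constants $c_N$ that are bounded in $N$. These constants cancel in $v$.

An epoch contains an acceptance with probability $O(\varepsilon)$, and $X_0$ is independent of $N'$ given $N$. It follows that
$$v=v^*+O(\varepsilon),\qquad\mathbb E|\theta_K-\theta_0|^2=O(\varepsilon).$$

**Step 3: Smoothing.** Fix $\varepsilon$. Take smooth positive periodic functions $\rho^{(n)}\to\rho_\varepsilon$ almost everywhere, with $\rho_\varepsilon\le\rho^{(n)}\le R^2+1$. Doeblin's condition holds uniformly in $n$ and $N$. So the series of mean displacements defining $\chi_N$ converges geometrically, uniformly in $n$ and $N$.

The stationary initial laws converge in total variation, and the acceptance probabilities from $\{\rho_\varepsilon>0\}$ converge almost everywhere. The law of any fixed number of steps therefore converges in total variation. Displacements are dominated by the Gaussian proposals, so $v$ and $\mathbb E|\theta_K-\theta_0|^2$ converge to their values for $\rho_\varepsilon$.

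By (C.1), for small $\varepsilon$ and then large $n$,
$$|A^{-1/2}v|\ge|v|/\sqrt{{\rm tr}A}\ge c\,\varepsilon^{-1/2}.\qquad∎$$

### C.2 Proof of Proposition 2

**Step 1: One epoch.** Let $\mathbb E^\lambda_{x,N}$ refer to one epoch for the improper density $\rho(\theta\cdot e_1)e^{-\lambda\cdot\theta}$. With $\Delta$ as in Section 4, put
$$b(x,N,\lambda)=\mathbb E^\lambda_{x,N}\Delta,\qquad\mathsf a(x,N)=\tfrac12\mathbb E^0_{x,N}[\Delta\Delta^\top],\qquad\mathsf k(x,N)=\mathbb E^0_{x,N}[\chi_{N'}(X_1)-\chi_N(X_1)].$$
These depend on $x$ only through the reduced state. Under $\bar m=\nu(N)m_N(dx)$, the means of $\mathsf a$ and $\mathsf k$ are $A$ and $v$.

We couple epochs for different densities by using the same proposals and uniform variables. The function $s\mapsto1\wedge e^s$ is 1-Lipschitz, and the proposals have all moments. So $b$ is Lipschitz in $\lambda$, uniformly in $(x,N)$. Also $b(x,N,0)=0$.

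By reversibility, the measure
$$\rho(\theta\cdot e_1)\,d\theta\,w\,Q_N(dw)\,\mathbb P^\lambda_{x,N}(X_1\in dx')\,e^{\lambda\cdot(\theta'-\theta)/2}$$
is symmetric in $(x,x')$. It is invariant under translations by a period along $e_1$ and under all translations orthogonal to $e_1$. Since $\Delta$ is antisymmetric, $\mathbb E^\lambda_{\bar m}[\Delta\, e^{\lambda\cdot(\theta_K-\theta_0)/2}]=0$. Expanding, and using the coupling and (C.1), we get
$$\bar m\big(b(\cdot,\cdot,\lambda)\big)=-A\lambda+O(|\lambda|^2),\qquad|\lambda|\le1. \tag{C.3}$$

Return to the APM. Write $\theta^j=\theta_{Kj}$, let $\mathcal G_j$ be the history up to epoch $j$, and put $Y_j=\theta^j+\chi_{N_j}(X_j)$. The increments of $Y$ have bounded conditional moments of every order.

Suppose that $|\theta^j|\ge\frac12j^{\alpha-\epsilon_0}$. By (3), within any distance $s$ of $\theta^j$,
$$|\nabla U|\le C(1+s)j^{-\alpha+2\epsilon_0},\qquad|\nabla^2U|\le C(1+s)^2j^{-2\alpha+3\epsilon_0}.$$
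Coupling with $\lambda=\nabla U(\theta^j)$ and with $\lambda=0$ gives
$$\begin{aligned}\mathbb E[Y_{j+1}-Y_j\mid\mathcal G_j]&=b(X_j,N_j,\nabla U(\theta^j))+\kappa j^{-\gamma}\mathsf k(X_j,N_j)+O(j^{-1+3\epsilon_0}),\\ \mathbb E[(Y_{j+1}-Y_j)^{\otimes2}\mid\mathcal G_j]&=2\mathsf a(X_j,N_j)+O(j^{-\gamma+2\epsilon_0}).\end{aligned} \tag{C.4}$$
Define
$$g_j(y;x,N)=\partial_tF+\nabla F\cdot\{b(x,N,\nabla U(y))+\kappa j^{-\gamma}\mathsf k(x,N)\}+{\rm tr}\{\mathsf a(x,N)\nabla^2F\},$$
where the derivatives of $F$ are taken at $(j,y)$. Since $Y_j-\theta^j$ is bounded, Taylor's formula, condition 2 and (C.4) give
$$\mathbb E[F(j+1,Y_{j+1})-F(j,Y_j)\mid\mathcal G_j]=g_j(\theta^j;X_j,N_j)+O(j^{-1-\gamma/2}). \tag{C.5}$$
By conditions 1 and 2, (3) and (C.3), we have for all $y$
$$|g_j|\le Cj^{-1+3\epsilon_0},\qquad{\rm Lip}_y(g_j)\le Cj^{-1-\alpha+4\epsilon_0},\qquad\bar m(g_j(y;\cdot))=\mathcal AF(j,y)+O(j^{-3\alpha+5\epsilon_0}). \tag{C.6}$$

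**Step 2: Averaging.** Let $n$ be large. With positive probability, $N_n\le N_0$ and $\theta^n$ lies in the non-empty open set $\{F(n,\cdot)<1/8\}$. Indeed, the first $n$ epochs may all have $\hat\sigma_j<\sigma_-$, and given the weights every open set can be reached. Condition on such a state at epoch $n$. All bounds below are uniform over these states. Let
$$\tau=\inf\{j\ge n:F(j,\theta^j)\ge1/2\},\qquad i=i(j)=j-\lceil j^{3/5}\rceil .$$
Take $j$ with $i\ge n$, and work conditionally on $\mathcal G_i$, on the event $\{\tau>i\}$. There $|\theta^i|>i^{\alpha-\epsilon_0}$.

By Doob's inequality, with probability $1-O(j^{-1/5})$ the martingale part of $Y$ moves by at most $j^{2/5}$ during epochs $i$ to $j$. By (C.4), the drift per epoch is $O(j^{-\gamma+2\epsilon_0})$ as long as $|\theta|\ge\frac12j^{\alpha-\epsilon_0}$. On that event, induction on $l$ gives
$$\max_{i\le l\le j}|\theta^l-\theta^i|\le Cj^{\alpha-1/10}. \tag{C.7}$$

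Let $i'=j-\lceil\log^2j\rceil$. The sum $\sum_{i<l\le i'}B_l$ has mean at least $cj^{1/10}$. By Lemma 1, the law of $N_{i'}$ is within $CV(N_i)e^{-cj^{1/10}}$ of $\nu$ in total variation.

From epoch $i'$ to epoch $j$, couple the APM with the chain having $\lambda=0$ and fixed $N=N_{i'}$. The coupling fails with probability $O(j^{-\gamma+2\epsilon_0}\log^2j+j^{-1/5})$. By Theorem S.1, the joint law of $N_j$ and the reduced state of $X_j$ is therefore within $CV(N_i)j^{-\gamma/4}$ of $\bar m$.

We use (C.6) and (C.7) to replace $\theta^j$ by $\theta^i$ in the first argument of $g_j$, and then average. On $\{\tau>i\}$,
$$\mathbb E[g_j(\theta^j;X_j,N_j)\mid\mathcal G_i]\le\mathcal AF(j,\theta^i)+CV(N_i)j^{-1-\epsilon_0}. \tag{C.8}$$

**Step 3: Stopping.** Sum (C.5) over $n\le j<\tau\wedge n'$, where $n'>n$ is arbitrary. The terms with $i(j)<n$ contribute $O(n^{-2/5+3\epsilon_0})$. In the others, replace $\mathbf 1\{\tau>j\}$ by $\mathbf 1\{\tau>i(j)\}$. On each path this affects $O(\tau^{3/5})$ terms, all with $j\ge\tau$, so it costs the same amount.

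By (B.6), $\mathbb EV(N_i)$ is bounded. Condition 3 and (C.8) now give
$$\mathbb EF(\tau\wedge n',\theta^{\tau\wedge n'})\le\tfrac18+o(1)$$
as $n\to\infty$, uniformly in $n'$. Here we also used that $F(j,Y_j)-F(j,\theta^j)\to0$ uniformly.

Thus $\mathbb P(\tau<\infty)\le\frac14+o(1)$. On $\{\tau=\infty\}$, we have $|\theta^j|>j^{\alpha-\epsilon_0}$ for all $j\ge n$. Displacements within epoch $j$ are almost surely $O(\log j)$, so $|\theta_\ell|\to\infty$ on this event. ∎

### C.3 Proof of Lemma 3

Put
$$y=\beta r/\sqrt t,\qquad s=y(1+\cos\varphi),\qquad\Omega=\frac y{s+3},\qquad\mathcal K=r^2(\mathcal A_0-\partial_t).$$
Let $B\ge1$ bound $r|\nabla U_0|$. In Steps 1–3, constants depend only on $m$, and not on $\beta\ge1$.

**Step 1: Two explicit functions.** Let
$$h=\frac{u+\varphi}2+\frac12\int_0^\psi\frac{3\,dx}{5+4\cos x}.$$
The integrand $g(x)=3/(5+4\cos x)$ has mean one over a period. So $h-u$ is bounded, and $\partial_uh\ge1/2$. Direct differentiation gives
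$$h_{uu}+h_{\varphi\varphi}=g'(\psi),\qquad\partial_uU_0\,h_u+\partial_\varphi U_0\,h_\varphi=g'(\psi)-1 .$$
Hence $\hat h=h+\log(\beta/\sqrt t)$ satisfies
$$\hat h=\log y+O(1),\qquad\mathcal K\hat h=1+O(y),\qquad r|\nabla\hat h|\le C .$$

Next let $G=1/(s+3)$. We have
$$r^2|\nabla s|^2=2ys,\qquad r^2\nabla\!\cdot\!\nabla s=y,\qquad r^2\beta t^{-1/2}\partial_1s=ys.$$
Therefore $r|\nabla G|\le\Omega/\sqrt y$ and
$$\mathcal KG\le-\frac{y(s^2+3)}{(s+3)^3}+\frac{B\Omega}{\sqrt y}\le-\frac\Omega4+\frac{B\Omega}{\sqrt y}.$$
For $y\ge y_1=64B^2$, we get $\mathcal KG\le-\Omega/8$ and $\Omega\ge1/3$. For all $y$, we have $\mathcal KG\le B\sqrt y$.

**Step 2: Gluing.** Let $\Psi\ge0$ be smooth, non-increasing and zero near $+\infty$. Let it have slope $-1$ on a half-line containing all values of $\hat h$ on $\{y\le y_1\}$. Then $\mathcal K\Psi(\hat h)$ is bounded, and equals $-1+O(y)$ for $y\le y_1$.

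Put $H_0=G+c_0\Psi(\hat h)$. For small $c_0>0$, and then small $y_0>0$, we have:

- $\mathcal KH_0\le-\Omega/16$ for $y\ge y_1$;
- $\mathcal KH_0\le-c_0/2$ for $y\le y_0$;
- $H_0\le C_1$, $\mathcal KH_0\le C$ and $\partial_uH_0\le-c_0/2$ for $y_0\le y\le y_1$.

The last inequality uses $\partial_uG\le0$.

Let $E=e^{\lambda(C_1-H_0)}$ and $H=H_0-E$. The function $E$ is bounded, and $E\ge1$ on the middle region. Moreover,
$$\mathcal KH=(1+\lambda E)\mathcal KH_0-\lambda^2E\,r^2|\nabla H_0|^2 .$$
For a large fixed $\lambda$, we obtain everywhere
$$\mathcal KH\le-c(1+\Omega),\qquad r^2|\nabla H|^2\le C(1+\Omega),\qquad t\,\partial_tH\le\frac C{s+3}. \tag{C.9}$$
The last bound holds because $t\,\partial_ts=-s/2$, $t\,\partial_t\hat h=-1/2$, and $s$ is bounded where $\Psi'(\hat h)\ne0$. Also $H\ge c_0\log^+(1/y)-C$, and $H\le C$ for $y\ge1$.

**Step 3: Winding and large distances.** Let
$$\Theta(\varphi)=\int_0^\varphi2\sin x\,(1+\sin x)\,dx=\varphi+O(1).$$
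Since $\partial_1\varphi=-\sin\varphi/r$, we have $\partial_1[\Theta(\pm\varphi)]\le0$. Hence $\mathcal K[\Theta(\pm\varphi)]\le C$.

With $x=(r\cos\varphi,r\sin\varphi)$, let
$$\zeta=\frac{|x-2\beta\sqrt t\,e_1|^2}{\beta^2t},\qquad J=\log(1+\zeta).$$
Then
$$(\partial_t+\beta t^{-1/2}\partial_1)J=-\frac{\zeta}{t(1+\zeta)},\qquad|\nabla J|\le\frac1{\beta\sqrt t},\qquad\nabla\!\cdot\!\nabla J\le\frac4{\beta^2t}.$$

Set $\Lambda_\pm=\Theta(\pm\varphi)+b_1H+b_2J$. For large $b_1\ge1/c_0$, (C.9) gives
$$r^2\mathcal A_0\Lambda_\pm\le-2(1+\Omega)+\frac{r^2}t\Big(\frac{Cb_1}{s+3}-\frac{b_2\zeta}{1+\zeta}\Big)+b_2\Big(\frac{4r^2}{\beta^2t}+\frac{Br}{\beta\sqrt t}\Big).$$
If $\cos\varphi\le0$, then $\zeta\ge4$, and the middle term is non-positive for large $b_2\ge1$. If $\cos\varphi\ge0$, then $s\ge y$, and it is at most $Cb_1r/(\beta\sqrt t)$.

We also have $r^2|\nabla\Lambda_\pm|^2\le C(1+\Omega)+Cr^2/(\beta^2t)$. For a small fixed $\eta>0$ and all large $\beta$, it follows that
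$$r^2\big(\mathcal A_0\Lambda_\pm+\eta|\nabla\Lambda_\pm|^2\big)\le-1+\frac C\beta\Big(1+\frac{r^2}t\Big)\le\frac{\varepsilon r^2}t .$$

**Step 4: Conclusion.** Fix such a $\beta$ and let
$$F_0=t^{-\eta\varepsilon}\big(e^{\eta\Lambda_+}+e^{\eta\Lambda_-}\big).$$
Step 3 gives $\mathcal A_0F_0\le0$. At $r=2\beta\sqrt t$ and $\varphi=0$, the functions $\Lambda_\pm$ are bounded, so $F_0\to0$ there.

Since $\Lambda_\pm\ge\pm\varphi+|\log y|-C$, the first bound on $\{F_0\le3\}$ follows. For the second, note that $\Lambda_\pm$ is a function of $\varphi$, $\hat h$, $s$ and $x/\sqrt t$ whose derivatives of every positive order are bounded. On $\{F_0\le3\}$, each of these arguments satisfies the stated derivative bound for $i+k\ge1$. The chain rule completes the proof. ∎

### C.4 Proof of Lemma 4

Apply $A^{-1/2}$ and then a rotation. The operator $\mathcal A$ becomes
$$\partial_t+\nabla\!\cdot\!\nabla-\nabla U\cdot\nabla+\beta t^{-1/2}\partial_1,\qquad\beta=\kappa|A^{-1/2}v|.$$
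Write $\theta=(x,z)\in\mathbb R^2\times\mathbb R$. Fix $\iota=1/1200$ and a much smaller $\varepsilon>0$, and let $\beta$ be large enough for Lemma 3.

**Step 1: The potential.** On the cover, put
$$Z=r^{1-\iota}\varphi,\qquad s=r^{1-2\iota},\qquad y=\frac{z-Z}s,\qquad U_1=U_0+\frac{y^2}2+\log s .$$
Adding $2\pi$ to $\varphi$ changes $y$ by $-2\pi r^\iota$. So the region
$$\mathcal D=\{r>3,\ |\varphi|<\iota u,\ |y|<r^\iota\}$$
projects injectively into $\mathbb R^3$, and $|\theta|\asymp r$ on it.

Let $\zeta_0:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to one on $[-\frac12,\frac12]$. Define
$$\zeta=\zeta_0(3/r)\,\zeta_0\big(\varphi/(\iota u)\big)\,\zeta_0(y/r^\iota),\qquad U=\zeta U_1+(1-\zeta)\tfrac{m+1}2\log(1+|\theta|^2),$$
with $\zeta=0$ outside $\mathcal D$.

On $\mathcal D$ we have $\nabla^k\zeta=O(r^{-k(1-\iota)})$ and $\nabla^kU_1=O(r^{-k+4\iota})$ for $k\ge0$. Hence
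$$\nabla^kU=O\big((1+|\theta|)^{-k(1-\iota)+4\iota}\big).$$
This gives bounded derivatives. It also gives (3), because $6\iota=\epsilon_0$.

On $\mathcal D$ we have $U_0\ge mu-C$, and $\int e^{-U_1}dz\le\sqrt{2\pi}\,e^{-U_0}$. By convexity,
$$e^{-U}\le e^{-U_1}\mathbf 1_{\mathcal D}+(1+|\theta|^2)^{-(m+1)/2}.$$
The statement on moments follows.

**Step 2: A corrected test function.** Let $n=\lceil1/\varepsilon\rceil$ and
$$\mathcal S=\{F_0+y^{2n}/t<3\}.$$
On $\mathcal S$ we have $|y|\le Ct^\varepsilon$. By Lemma 3, for large $t$ the closure of $\mathcal S$ lies in the interior of $\{\zeta=1\}$.

Write $f\lesssim g$ if $|f|\le Ct^{C'\varepsilon}g$ on $\mathcal S$, with $C'$ an absolute constant. Thus $y,\varphi\lesssim1$ and $r^{\pm1}\lesssim t^{\pm1/2}$. In this step, $\nabla$ and $\mathcal A_0$ act at fixed $z$. Since $\nabla y=-\nabla Z/s-y\nabla\log s$, on $\mathcal S$ we have
$$\mathcal A=\mathcal A_0+\mathsf e\cdot\nabla+s^{-2}(\partial_y^2-y\partial_y),\qquad\mathsf e=y\frac{\nabla Z}s+(y^2-1)\nabla\log s .$$
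Here $\mathsf e\lesssim r^{-1+\iota}$, and $\nabla^ky\lesssim r^{-k+\iota}$ for $1\le k\le3$. Define
$$\mathcal C=s^2\Big(y\frac{\nabla Z}s+\frac{y^2-1}2\nabla\log s\Big)\cdot\nabla F_0 .$$
The operator $\partial_y^2-y\partial_y$ maps $y$ to $-y$, and $y^2-1$ to $-2(y^2-1)$. The last term of $\mathcal A$ applied to $\mathcal C$ therefore cancels $\mathsf e\cdot\nabla F_0$ exactly.

By Lemma 3, $\nabla^k\mathcal C\lesssim r^{-3\iota-k(1-\iota)}$ for $k\le2$, and $\partial_t\mathcal C\lesssim r^{-2-3\iota}$. Hence
$$\mathcal A(F_0+\mathcal C)\le(\mathcal A_0+\mathsf e\cdot\nabla)\mathcal C\lesssim r^{-2-\iota}.$$

Next, $(\partial_y^2-y\partial_y)y^{2n}\le C-y^{2n}$, while
$$(\mathcal A_0+\mathsf e\cdot\nabla)y^{2n}\lesssim s^{-2}r^{-2\iota}(1+y^{2n}).$$
For small $\varepsilon$ and large $t$, it follows that $\mathcal A(y^{2n}/t)\le Cs^{-2}/t$. We also have $|\mathcal C|\le t^{-\iota}$.

The function $F_1=F_0+\mathcal C+y^{2n}/t+t^{-\iota}$ thus satisfies, on $\mathcal S$ and for large $t$,
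$$F_1\ge F_0+y^{2n}/t,\qquad\mathcal AF_1\le Ct^{-1-\iota/4}.$$

**Step 3: Truncation.** Let $\Upsilon$ be smooth, concave and non-decreasing on $[0,\infty)$, with $\Upsilon(0)=0$ and $\Upsilon=1$ on $[2,\infty)$. Set $F=\Upsilon(F_1)$ on $\mathcal S$, and $F=1$ elsewhere. This function is smooth, since $F_1>2$ near the boundary of $\mathcal S$. We check the three conditions of Proposition 2.

On $\mathcal S$ we have $r\ge ct^{1/2-\varepsilon}$. Also, $F\to0$ along points with $y=0$ and $F_0\to0$. This gives condition 1.

In the formula for $F_1$, each of the first three derivatives costs at most a factor $t^{-1/2+\iota+C'\varepsilon}$ if it is taken in $(x,z)$, and $t^{-1+C'\varepsilon}$ if it is taken in $t$. This gives condition 2.

Finally, concavity gives $\mathcal AF\le\Upsilon'(F_1)\,\mathcal AF_1\le Ct^{-1-\iota/4}$, which is condition 3.

Since $\varepsilon<\epsilon_0$, all three conditions persist, for large $t$, when the linear change of variables is undone. ∎
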